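# Optimal SQ Lower Bounds for Learning Mixtures of Linear Classifiers at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Statistical Query (SQ) complexity of learning a mixture of linear classifiers depends on the target accuracy. A sample is a pair $(x,\operatorname{sign}\langle v,x\rangle)$, where $x\sim\mathcal N(0,I_n)$ and $v$ is drawn from an unknown distribution on finitely many unit vectors. These vectors are $\Delta$-separated for some $\Delta\in[0,1]$, and their number and weights are arbitrary. We show that learning within total variation distance $\epsilon$ has SQ complexity
$$n^{\Theta(\log(1+\Delta/\epsilon)/\Delta)}.$$
As a function of $\epsilon$ and $\Delta$, the lower bound strengthens that of Diakonikolas, Kane and Sun, and the upper bound rules out any further improvement. Without separation the complexity is $n^{\Theta(1/\epsilon)}$, although approximating even one component in $L^1$ requires polynomials of degree $\Omega(1/\epsilon^2)$. The main tool is a dimension-free theorem of Jackson type: two mixtures that agree on their first $k$ moments are within total variation distance $O(1/k)$.

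## 1 Introduction

Many mixture models are hard to learn because their components can cancel in all low-degree moments. Such cancellation also tends to make the whole distribution nearly trivial, so the hardness appears only at high accuracy. This paper finds the accuracy at which it appears for mixtures of linear classifiers [SIM14, CDV22, DKS23].

A *mixture* is a finitely supported probability measure $\mu=\sum_{\ell=1}^r w_\ell\delta_{v_\ell}$ on the unit sphere $\mathbb S^{n-1}$, where $n\ge2$. It defines the distribution $D_\mu$ of $(x,\operatorname{sign}\langle v,x\rangle)$, with $x\sim\mathcal N(0,I_n)$ and $v\sim\mu$ independent. The mixture is *$\Delta$-separated* if $\|v_i\pm v_j\|_2\ge\Delta$ for all $i\ne j$. We allow $\Delta=0$, which imposes no condition. To *learn to error $\epsilon$* is to output, with probability at least $2/3$, a distribution within total variation distance $\epsilon$ of $D_\mu$.

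If computation is free, $\mathrm{poly}(n/\epsilon)$ samples suffice for every $r$, since each mixture is $\epsilon$-close to one with $O(1/\epsilon^2)$ components. Known algorithms need many more. Chen, De and Vijayaraghavan [CDV22] recover the parameters with complexity $\min\{n^{O(\log r/\Delta^2)},(n/\Delta)^{O(r)}\}$, up to factors polynomial in $1/\epsilon$ and $1/\min_\ell w_\ell$. For unrestricted mixtures, least-squares polynomial regression has complexity $n^{O(1/\epsilon^4)}$. Approximating the components by polynomials cannot bring the exponent below $1/\epsilon^2$, which is the $L^1$ approximation degree of a halfspace [Gan02, DKPZ21].

Positive combinations of ReLUs can be learned in polynomial time [DDWZ26], but Diakonikolas, Kane and Sun [DKS23] proved a superpolynomial SQ lower bound for the present model. It holds for uniform mixtures when $\Delta\ge r^{-1/10}$ and $\epsilon\le c\Delta/r$, and their proof gives an exponent of roughly $\Delta^{-1/10}\log r/\log(1/\Delta)$. In terms of the accuracy, this exponent is at most about $\Delta^{-1/10}\log(1/\epsilon)$, and it is available only for $\epsilon\le c\Delta^{11}$. This leaves the following question.

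<p align="center"><em>At a given accuracy, how hard can a mixture of linear classifiers be to learn?</em></p>

We answer it in the SQ model, up to a universal constant in the exponent.

### 1.1 Our Results

**The SQ model.** An SQ algorithm [Kea98] sees the input distribution only through adaptive calls to the following oracle.

**Definition 1.1 (STAT Oracle).** Let $D$ be a distribution on $\mathbb R^n\times\{\pm1\}$. Given $q:\mathbb R^n\times\{\pm1\}\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns a number within $\tau$ of $\mathbf E_D[q]$. We call $\tau$ the tolerance.

For $0\le\Delta\le1$, define
$$\kappa=\kappa(\Delta,\epsilon)=\frac{\log(1+\Delta/\epsilon)}{\Delta},\qquad \kappa(0,\epsilon)=\frac1\epsilon .$$
Throughout, $0<\epsilon\le\epsilon_0$ for a small universal constant $\epsilon_0$.

**Theorem 1.2 (Main Result: SQ Lower Bound).** *Let $n\ge\kappa^8$. Every SQ algorithm that learns $\Delta$-separated mixtures on $\mathbb R^n$ to error $\epsilon$ needs tolerance $n^{-\Omega(\kappa)}$ or $2^{\Omega(\sqrt n)}$ queries.*

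**Theorem 1.3 (Main Result: Optimality).** *For every $n\ge2$, $\Delta$-separated mixtures can be learned to error $\epsilon$ with $n^{O(\kappa)}$ non-adaptive queries of tolerance $n^{-O(\kappa)}$. They can also be learned from samples in time $n^{O(\kappa)}+2^{\mathrm{poly}(1/\epsilon)}$.*

For $\Delta\le\epsilon$ the exponent is $\Theta(1/\epsilon)$. An arbitrary mixture is therefore easier to learn than a single halfspace with agnostic noise, where the exponent is $\Theta(1/\epsilon^2)$ [DKPZ21]. For $\Delta\ge\sqrt\epsilon$ the exponent is $\Theta(\log(1/\epsilon)/\Delta)$. At the accuracy $\epsilon=c\Delta/r$ of [DKS23] we have $\kappa=\Theta(\log r/\Delta)$, so no lower bound at that accuracy can reach the exponent $\log r/\Delta^2$ of [CDV22].

**Remark 1.4.** These theorems do not restrict the number of components or their weights. For $\Delta>\epsilon$ our hard mixture has $(2\Delta/\epsilon)^{O(\log(2/\Delta))}$ components, and unlike in [DKS23] its weights need not be uniform. For $\Delta\le\epsilon$ one can use the uniform mixture on a regular polygon with an odd number $\Theta(1/\epsilon)$ of vertices. That example appears in [DKS23, Section 1.2] and is similar to one in [DKKZ20]. In this range the new statement is that no construction in any dimension beats the polygon by more than a constant factor in the exponent.

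Both theorems rest on an extremal problem for moments. Write
$$T_j(\mu)=\int v^{\otimes j}\,d\mu(v),\qquad \delta_k(\mu,\mu')=\max_{j\le k,\ j\text{ odd}}\|T_j(\mu)-T_j(\mu')\|_F .$$

**Definition 1.5 (Odd Design).** A mixture $\mu$ is an *odd $k$-design* if $\int p\,d\mu=0$ for every odd polynomial $p$ of degree at most $k$.

**Theorem 1.6 (Moments Determine the Mixture).** *There are universal constants $c,C>0$ such that, for all $n\ge2$, $k\ge1$ and $\Delta\in[0,1]$, any two $\Delta$-separated mixtures on $\mathbb S^{n-1}$ satisfy*
$$d_{\mathrm{TV}}(D_\mu,D_{\mu'})\le \frac Ck\,e^{-ck\Delta}+C^k\sqrt{\delta_k(\mu,\mu')} .$$

The odd designs of Proposition 3.1 show that the first term is optimal apart from the values of $c$ and $C$. The case $\Delta=0$ has the following dual form.

**Corollary 1.7 (Dimension-Free Jackson Theorem).** *For every measurable $f:\mathbb R^n\to[-1,1]$ and every $k\ge1$, there is a polynomial $p$ of degree at most $k$ such that*
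$$\sup_{v\in\mathbb S^{n-1}}\big|\mathbf E_{x\sim\mathcal N(0,I_n)}[f(x)\operatorname{sign}\langle v,x\rangle]-p(v)\big|\le C/k .$$

For comparison, the theorem of Newman and Shapiro for Lipschitz functions on the sphere [NS64] gives $O(n/k)$, and approximating the sign function gives $O(1/\sqrt k)$. Bounds of order $1/k$ under moment matching are known for the Wasserstein distance on an interval [KV17, MMRS24], and hence for its average over one-dimensional projections [RWM26].

### 1.2 Technical Overview

Let $g_\mu(x)=\mathbf E_{D_\mu}[y\mid x]$. The lower bound uses the hidden-subspace method of [DKS17, DKPZ21], as does [DKS23]. It requires a separated odd $k$-design with $\|g_\mu\|_1$ large. We work in dimension $m=\Theta(1+k\Delta)$. There a maximal separated set has more points than there are moment constraints, so it supports a signed solution. Multiplying the solution by a polynomial bump moves an $e^{-O(m)}$ fraction of its mass to one point. An oscillating test function then detects that component.

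The upper bound starts from the identity
$$\|g_\mu\|_2^2=\iint\Big(1-\frac2\pi\theta(u,v)\Big)\,d\mu(u)\,d\mu(v),$$
where $\theta$ is the angle. The kernel is within $O(1/k)$ of an odd polynomial of degree at most $k$ in $\langle u,v\rangle$. So an odd $k$-design has $\|g_\mu\|_2^2=O(1/k)$, which alone gives only $\|g_\mu\|_1=O(1/\sqrt k)$.

There are two situations in which one gains. If $\mu$ lies within distance $1/k$ of $\pm z$, then $g_\mu$ is essentially supported on a slab of measure $O(1/k)$. If every cap of radius $1/k$ has little mass, then the $L^2$ bound improves, because the error in the kernel is concentrated near $u=\pm v$.

We split a general measure into pieces that benefit from a combination of these two effects. To preserve vanishing moments, the splitting must use a partition of unity made of polynomials of degree $O(k)$. A partition built from a net of the sphere has overlap that grows with the dimension. We instead place bumps only at those points and scales where the mass of a cap grows at most quadratically with its radius. Such centers pack like points in the plane. At all other points the mass grows quickly, so small caps are light compared with larger ones. The choice of scales is in the spirit of ball-growing arguments [LR99] and of the Vitali covering lemma.

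## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. Constants with subscripts are fixed. Norms and inner products of functions on $\mathbb R^n$ are taken in the standard Gaussian measure. For unit vectors, $\theta(u,v)\in[0,\pi]$ is their angle and $\bar\theta(u,v)=\min\{\theta(u,v),\pi-\theta(u,v)\}$. Both satisfy the triangle inequality. We write $B(u,\rho)=\{v:\theta(u,v)\le\rho\}$.

Let $s_v(x)=\operatorname{sign}\langle v,x\rangle$. For a finitely supported signed measure $\sigma$ on the sphere, put $g_\sigma=\int s_v\,d\sigma(v)$, and let $\check\sigma$ be the image of $\sigma$ under $v\mapsto-v$. Then $g_{\check\sigma}=-g_\sigma$ almost everywhere, and
$$d_{\mathrm{TV}}(D_\mu,D_{\mu'})=\tfrac12\|g_\mu-g_{\mu'}\|_1,\qquad \Pr[s_u\ne s_v]=\theta(u,v)/\pi .$$

Concavity of the logarithm and the inequalities $te^{t/2}\le e^t-1\le te^t$ for $t\ge0$ give
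$$\log(1/\epsilon)\le\kappa\le1/\epsilon,\qquad \kappa^{-1}e^{-\kappa\Delta}\le\epsilon\le\kappa^{-1}e^{-\kappa\Delta/2}. \tag{1}$$

**Hermite expansions.** Let $H_j(x)$ be the normalized Hermite tensor of order $j$. Its entries have $L^2$ norm at most $1$. Every $f\in L^2$ has an orthogonal expansion $\sum_j\langle A_j,H_j\rangle$ with symmetric tensors $A_j$, and $\|f\|_2^2=\sum_j\|A_j\|_F^2$. In particular,
$$g_\mu=\sum_{j\text{ odd}}\hat s_j\,\langle T_j(\mu),H_j\rangle,\qquad \mathbf E_{D_\mu}[yH_j(x)]=\hat s_jT_j(\mu), \tag{2}$$
where $\hat s_j$ is the $j$th Hermite coefficient of the sign function. For odd $j$ we have $\hat s_j^{\,2}=\Theta(j^{-3/2})$. By (2), if $\mu$ is an odd $k$-design, then $g_\mu$ is orthogonal to all polynomials of degree at most $k$.

**Fact 2.1 (see [DKPZ21]).** *Let $U,V\in\mathbb R^{d\times n}$ have orthonormal rows. Let $f,g\in L^2(\mathbb R^d)$, with $g$ orthogonal to all polynomials of degree at most $k$. Then $|\mathbf E[f(Ux)g(Vx)]|\le\|UV^\top\|_{\mathrm{op}}^k\|f\|_2\|g\|_2$.*

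Indeed, if $A_j$ and $A_j'$ are the Hermite tensors of $f$ and $g$, the expectation equals $\sum_{j>k}\langle A_j,(UV^\top)^{\otimes j}A'_j\rangle$.

**Polynomials.** We use standard properties of the Fejér kernel.

**Fact 2.2.** *For an integer $N\ge1$, the function $F_N(t)=\big(\frac{\sin(Nt/2)}{N\sin(t/2)}\big)^2$ is a polynomial of degree $N-1$ in $\cos t$. It satisfies $0\le F_N\le F_N(0)=1$, and*
$$F_N(t)\ge4/\pi^2\ \text{ for }|t|\le\pi/N,\qquad F_N(t)\le C(1+N|t|)^{-2}\ \text{ for }|t|\le\pi .$$

Thus $F_N(\theta(u,v))$ is a polynomial of degree $N-1$ in $\langle u,v\rangle$. Similarly, $F_N(2\theta(u,v))=F_N(2\bar\theta(u,v))$ is an even polynomial of degree $2(N-1)$ in $\langle u,v\rangle$.

For $p(v)=\sum_j\langle A_j,v^{\otimes j}\rangle$ with $A_j$ symmetric, define the coefficient norm $\|p\|_*=\sum_j\|A_j\|_F$.

**Fact 2.3.** *We have $\|pp'\|_*\le\|p\|_*\|p'\|_*$. If $h$ is a univariate polynomial of degree $d$ with $|h|\le1$ on $[-1,1]$, and $u$ is a unit vector, then $\|h(\langle u,\cdot\rangle)\|_*\le C^d$.*

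The first claim holds because symmetrization does not increase the Frobenius norm. The second follows by expanding $h$ in Chebyshev polynomials.

## 3 SQ Lower Bound via Localized Designs

### 3.1 Low-degree Moment Matching

**Proposition 3.1.** *For every integer $k\ge1$ and every $\Delta\in[0,1]$, there is a $\Delta$-separated odd $k$-design $\mu$ in dimension $O(1+k\Delta)$ with*
$$\|g_\mu\|_1\ge\frac ck\,e^{-Ck\Delta}.$$

We first construct a design with a heavy component, and then show that a heavy component is visible in $L^1$. In both steps we write
$$\beta=\Delta\sqrt{1-\Delta^2/4}$$
for the sine of the angle between unit vectors at distance $\Delta$. Note that $\frac{\sqrt3}2\Delta\le\beta\le\min\{\Delta,\frac{\sqrt3}2\}$.

**Lemma 3.2.** *Let $1/k\le\Delta\le1$ and $m=\lceil1000k\Delta\rceil$. There is a $\Delta$-separated odd $k$-design on $\mathbb S^m$ with at most $(2/\Delta)^m$ components, one of which has weight at least $C^{-m}$.*

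*Proof.* A cap of angular radius $\arcsin\beta$ in $\mathbb S^m$ has normalized measure at most $\beta^m/2$, because
$$\int_0^\beta \frac{t^{m-1}\,dt}{\sqrt{1-t^2}}\le\beta^m\int_0^1\frac{t^{m-1}\,dt}{\sqrt{1-t^2}} .$$
The caps of this radius around the points of a maximal $\Delta$-separated set and their antipodes cover the sphere. Hence there is a $\Delta$-separated set $X$ with $|X|=\lceil\beta^{-m}\rceil\le(2/\Delta)^m$.

On the sphere, the odd polynomials of degree at most $3k$ can all be made homogeneous of one degree. They therefore span a space of dimension at most $\binom{m+3k}m$. Put $b=1.1\beta\le0.953$, so that $-\log(1-b)\le b/(1-b)\le24\Delta$. By the binomial theorem,
$$\binom{m+3k}m\le b^{-m}(1-b)^{-3k}\le\beta^{-m}\,1.1^{-m}e^{72k\Delta}<\beta^{-m}.$$
So there is a nonzero vector $(a_u)_{u\in X}$ with $\sum_ua_up(u)=0$ for all odd $p$ of degree at most $3k$. Scale it so that $a_z=\max_u|a_u|=1$ for some $z\in X$.

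We now localize at $z$. Let $N=\lfloor k/m\rfloor+1$ and $P(v)=F_N(2\theta(z,v))^m$. This is an even polynomial of degree at most $2k$, with $P(z)=1$. Since $N\ge k/m\ge1/(1001\Delta)$, Fact 2.2 gives
$$0\le P(v)\le C^m\big(1+\bar\theta(z,v)/\Delta\big)^{-2m}.$$
By comparing volumes in $\mathbb R^{m+1}$, at most $(1+2t)^{m+1}$ points $u\in X$ have $\bar\theta(z,u)\le t\Delta$. Summing over dyadic shells,
$$S:=\sum_{u\in X}|a_u|P(u)\le C^m\sum_{i\ge0}2^{-2mi}\,2^{(i+2)(m+1)}\le C^m .$$

Let $\mu$ give weight $|a_u|P(u)/S$ to the vector $\operatorname{sign}(a_u)u$. This mixture is $\Delta$-separated, and $z$ has weight $1/S$. If $p$ is odd of degree at most $k$, then $pP$ is odd of degree at most $3k$. Hence $\int p\,d\mu=S^{-1}\sum_ua_uP(u)p(u)=0$. ∎

**Lemma 3.3.** *Let $0<\Delta\le1$. If a $\Delta$-separated mixture $\mu$ has a component $z$ of weight $w$, then $\|g_\mu\|_1\ge c\,w\Delta/\sqrt{\log(16/w)}$.*

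*Proof.* Let $\xi$ be a standard Gaussian and $\varphi(a)=\mathbf E\sin(a|\xi|)$. Integration by parts gives $\varphi'(a)=\sqrt{2/\pi}-a\varphi(a)$, so $\varphi(a)=\sqrt{2/\pi}\,e^{-a^2/2}\int_0^ae^{t^2/2}dt$. For a unit vector $v$ with $\langle z,v\rangle=\gamma$, conditioning on $\langle v,x\rangle$ yields
$$\mathbf E[\sin(\omega\langle z,x\rangle)s_v(x)]=e^{-\omega^2(1-\gamma^2)/2}\varphi(\omega\gamma)=\sqrt{2/\pi}\;e^{-\omega^2/2}\int_0^{\omega\gamma}e^{t^2/2}dt .$$
This expression is odd and increasing in $\gamma$ when $\omega>0$.

Every component other than $z$ has $|\gamma|\le\gamma_0:=1-\Delta^2/2$, where $\gamma_0\ge1/2$ and $1-\gamma_0^2=\beta^2$. Also, for $a>0$,
$$\frac{e^{a^2/2}-1}a\le\int_0^ae^{t^2/2}dt\le\frac{2e^{a^2/2}}a .$$
Take $\omega=\beta^{-1}\sqrt{2\log(16/w)}\ge2$. Then
$$\|g_\mu\|_1\ge\mathbf E[\sin(\omega\langle z,x\rangle)g_\mu(x)]\ge\frac{\sqrt{2/\pi}}\omega\Big(\frac w2-4e^{-\omega^2\beta^2/2}\Big)=\sqrt{2/\pi}\,\frac w{4\omega}.\qquad∎$$

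*Proof of Proposition 3.1.* Replacing $\Delta$ by $\max\{\Delta,1/k\}$ changes only the constants. Lemmas 3.2 and 3.3 then give $\|g_\mu\|_1\ge\Delta C^{-m}\ge k^{-1}e^{-Ck\Delta}$. ∎

### 3.2 Proof of Theorem 1.2

We give the standard hidden-subspace argument in full, with a counting step as in [Szö09].

Let $k=\lfloor c_1\kappa\rfloor$ for a small constant $c_1$. By (1), a small enough $\epsilon_0$ makes $k$ and $n$ larger than any prescribed constant. Let $\mu$ be the design of Proposition 3.1, let $d$ be its dimension, and put $g=g_\mu$. If $c_1$ is small enough, then
$$d\le\kappa\le n^{1/8},\qquad \|g\|_1\ge6\kappa^{-1}e^{-\kappa\Delta/2}\ge6\epsilon .$$
Set $\zeta=n^{-k/8}$. Since $n$ is large, $\zeta\le e^{-\kappa}\le\epsilon$.

Draw $K=\lceil e^{\sqrt n/5}\rceil$ independent uniformly random matrices $U_i\in\mathbb R^{d\times n}$ with orthonormal rows. For $i\ne j$, an entry of $U_iU_j^\top$ exceeds $n^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/2}$. By a union bound, we can fix the matrices so that $\|U_iU_j^\top\|_{\mathrm{op}}\le dn^{-1/4}\le n^{-1/8}$ for all $i\ne j$.

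The image of $\mu$ under $U_i^\top$ is a $\Delta$-separated mixture. Call its distribution $D_i$. Its conditional label mean is $g_i(x)=g(U_ix)$. For $i\ne j$, Fact 2.1 gives
$$|\langle g_i,g_j\rangle|\le\zeta,\qquad \|g_i-g_j\|_1\ge\langle\operatorname{sign}g_i,\,g_i-g_j\rangle\ge6\epsilon-\zeta\ge5\epsilon .$$
In particular, no hypothesis is within distance $\epsilon$ of two different $D_i$.

Let $D_0$ be the distribution with a Gaussian $x$ and an independent uniform label. Suppose the tolerance satisfies $\tau\ge\sqrt{2\zeta}$. Write a query as $q(x,y)=q_0(x)+yq_1(x)$, so that $|q_1|\le1$ and $\mathbf E_{D_i}q-\mathbf E_{D_0}q=\langle q_1,g_i\rangle$. Let $I$ be the set of indices for which this difference exceeds $\tau$ in absolute value. With suitable signs,
$$|I|^2\tau^2\le\Big\|\sum_{i\in I}\pm g_i\Big\|_2^2\le|I|+|I|^2\zeta ,$$
and hence $|I|\le1/\zeta$.

Let the oracle answer $\mathbf E_{D_0}q$ whenever this is allowed. Fix the coins of an algorithm that makes at most $Q$ queries. For all but $Q/\zeta$ indices $i$, it receives only these answers, and so it produces the same output. That output is correct for at most one index. Averaging over the coins and over $i$ gives $(Q/\zeta+1)/K\ge2/3$. Since $\log(1/\zeta)\le n^{1/8}\log n$, we conclude that $Q=2^{\Omega(\sqrt n)}$. ∎

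## 4 Optimality via Polynomial Partitions of Unity

This section proves Theorems 1.6 and 1.3. The main step is a partition of unity that is adapted to a given measure and whose constants do not depend on the dimension.

### 4.1 Construction of the Partition

**Notation.** Let $\lambda$ be a finitely supported probability measure on $\mathbb S^{n-1}$, and let $J\ge1$ be an integer. For $0\le j\le J$, define
$$\rho_j=\pi2^{j-J},\qquad M_j(u)=\max_{j\le i\le J}4^{j-i}\lambda(B(u,\rho_i)).$$
The cap $B(u,\rho_J)$ is the whole sphere, so $M_J=1$ and $M_j\ge4^{j-J}$.

Rounding a radius up to the next $\rho_i$ (or down to $\pi$, if it is larger) shows that
$$\lambda(B(u,t\rho_j))\le4t^2M_j(u)\qquad\text{for all }t\ge1. \tag{3}$$
This has two consequences:
$$\int\Big(1+\frac{\theta(u,v)}{\rho_j}\Big)^{-3}d\lambda(v)\le CM_j(u),\qquad M_j(v)\le4\Big(1+\frac{\theta(u,v)}{\rho_j}\Big)^2M_j(u). \tag{4}$$
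The first follows by summing over dyadic shells. For the second, apply (3) to $B(v,\rho_i)\subseteq B(u,\rho_i+\theta(u,v))$ for each $i\ge j$.

**Proposition 4.1 (Partition of Unity).** *There are sets $Z_0,\dots,Z_J\subset\mathbb S^{n-1}$ and polynomials $\phi_{j,z}$, indexed by $0\le j\le J$ and $z\in Z_j$, with the following properties.*

1. *On the sphere, $\phi_{j,z}\ge0$ and $\sum_{j,z}\phi_{j,z}=1$.*
2. *$\deg\phi_{j,z}\le C_02^J$ and $\|\phi_{j,z}\|_*\le C^{2^J}$, where $C_0\ge1$ is universal.*
3. *For every $j$, we have $|Z_j|\le4^{J-j}$ and $\sum_{z\in Z_j}M_j(z)\le1$.*
4. *$\int\theta(z,v)^3\phi_{j,z}(v)\,d\lambda(v)\le C\rho_j^3M_j(z)$.*
5. *$\int M_0(v)\phi_{j,z}(v)\,d\lambda(v)\le C4^{-j}M_j(z)^2$.*

Informally, the piece $(j,z)$ has radius $O(\rho_j)$ and mass $O(M_j(z))$. Property 5 says that, on average over the piece, caps of the smallest radius $\rho_0$ are lighter than this by a factor $4^j$.

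*Proof.* **Choice of centers.** For $j<J$, call a point $u$ of the sphere *$j$-regular* if $M_j(u)=\lambda(B(u,\rho_j))$. We have
$$M_j(u)=\max\{\lambda(B(u,\rho_j)),\,M_{j+1}(u)/4\}.$$
Therefore
$$M_{j+1}(u)\ge M_j(u)\ \text{ always},\qquad M_{j+1}(u)=4M_j(u)\ \text{ if $u$ is not $j$-regular}. \tag{5}$$

Let $Z_j$ be a maximal set of $j$-regular points with pairwise angles greater than $2\rho_j$. It may be empty. The caps $B(z,\rho_j)$ for $z\in Z_j$ are disjoint and have masses $M_j(z)\ge4^{j-J}$. Let $Z_J$ consist of one arbitrary point. Property 3 follows.

We claim that, for $j<J$, any point $v$ and any $t\ge1$,
$$|Z_j\cap B(v,t\rho_j)|\le4(2t+1)^2 . \tag{6}$$
Among the centers being counted, let $z_0$ minimize $M_j$. The caps of radius $\rho_j$ around these centers are disjoint, and each has mass at least $M_j(z_0)$. They all lie in $B(z_0,(2t+1)\rho_j)$. Applying (3) at $z_0$ proves (6).

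**One scale.** For $j<J$ and $z\in Z_j$, set $N_j=2^{J-j-1}=\pi/(2\rho_j)$ and
$$b_{j,z}(v)=F_{N_j}(\theta(z,v))^3 .$$
By Fact 2.2, $b_{j,z}\ge(4/\pi^2)^3$ on $B(z,2\rho_j)$, and $b_{j,z}(v)\le C(1+\theta(z,v)/\rho_j)^{-6}$ everywhere. Summing over dyadic shells with (6) gives $\sum_{z\in Z_j}b_{j,z}\le C_1$ on the whole sphere, for a universal $C_1\ge1$.

Put $\psi_j=C_1^{-1}\sum_{z\in Z_j}b_{j,z}$, so that $0\le\psi_j\le1$. By maximality, every $j$-regular point is within angle $2\rho_j$ of $Z_j$. Hence there is a universal integer $A\ge1$ such that $(1-\psi_j)^A\le1/4$ at all $j$-regular points.

**All scales.** Define $P_0=1$ and $P_{j+1}=(1-\psi_j)^AP_j$. We claim that, on the sphere,
$$P_jM_0\le4^{-j}M_j\qquad(0\le j\le J). \tag{7}$$
This is an equality for $j=0$, and the induction step uses (5). At a $j$-regular point, $P_{j+1}\le P_j/4$ and $M_{j+1}\ge M_j$. At any other point, $P_{j+1}\le P_j$ and $M_{j+1}=4M_j$.

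Now set
$$\phi_{j,z}=C_1^{-1}\,b_{j,z}\,P_j\sum_{i=0}^{A-1}(1-\psi_j)^i\quad(j<J),\qquad \phi_{J,z}=P_J .$$
For $j<J$ we have $\sum_z\phi_{j,z}=P_j-P_{j+1}$, which gives Property 1.

The polynomial $\psi_j$ has degree at most $3N_j$. Since $|Z_j|\le4N_j^2$, Fact 2.3 gives $\|\psi_j\|_*\le C^{N_j}$, and the same bound holds for $b_{j,z}$. Property 2 follows from submultiplicativity and $\sum_jN_j\le2^J$.

Finally, for every $j\le J$,
$$\phi_{j,z}(v)\le CP_j(v)\big(1+\theta(z,v)/\rho_j\big)^{-6}.$$
Since $P_j\le1$, the first bound in (4) gives Property 4. By (7) and the second bound in (4),
$$M_0(v)\phi_{j,z}(v)\le C4^{-j}M_j(z)\big(1+\theta(z,v)/\rho_j\big)^{-4}.$$
Integrating with (4) gives Property 5. ∎

### 4.2 Proof of Theorem 1.6

We may assume that $k$ exceeds a large constant, since otherwise the claim follows from $d_{\mathrm{TV}}\le1$. Put $\delta=\delta_k(\mu,\mu')\le2$ and
$$\nu=\tfrac14(\mu-\check\mu-\mu'+\check\mu'),\qquad \lambda=\tfrac14(\mu+\check\mu+\mu'+\check\mu').$$
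Then $\lambda$ is a symmetric probability measure, $|\nu|\le\lambda$, and $d_{\mathrm{TV}}(D_\mu,D_{\mu'})=\|g_\nu\|_1$. The even moments of $\nu$ vanish, so
$$\Big|\int p\,d\nu\Big|\le\delta\|p\|_*\qquad\text{whenever }\deg p\le k. \tag{8}$$
The support $X$ of $\lambda$ is the union of two sets $X_1,X_2$ that are closed under negation. Within each of them, distinct points are at angle at least $\Delta$.

We need two lemmas. The first approximates the kernel $\Lambda(\theta)=1-2\theta/\pi$ on $X$. It is the only step of this proof that uses separation.

**Lemma 4.2.** *For each $u\in X$ there is a polynomial $p_u$, with $\deg p_u\le k/2$ and $\|p_u\|_*\le C^k$, such that for all $v\in X$,*
$$|\Lambda(\theta(u,v))-p_u(v)|\le\frac Ck\,e^{-c_0k\Delta}\big(1+k\bar\theta(u,v)\big)^{-3}.$$
*Here $c_0>0$ is universal.*

The proof convolves $\Lambda$ with a Jackson kernel and then corrects the values at the few points of $X$ near $\pm u$. It is given in Appendix A.1. The second lemma passes from $L^2$ to $L^1$ for a localized measure.

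**Lemma 4.3.** *For a finitely supported signed measure $\sigma$ on the sphere, a unit vector $z$ and $R>0$,*
$$\|g_\sigma\|_1\le\min\{1,\sqrt R\}\,\|g_\sigma\|_2+\frac2{R^2}\int\theta(z,v)^3\,d|\sigma|(v)+|\sigma(\mathbb S^{n-1})| .$$

*Proof.* The slab $\{|\langle z,x\rangle|\le R\}$ has measure at most $\min\{1,R\}$. By Cauchy–Schwarz, its contribution is at most the first term.

Outside the slab, write $g_\sigma=\sigma(\mathbb S^{n-1})s_z+\int(s_v-s_z)\,d\sigma(v)$. Fix $v$, let $\theta=\theta(z,v)$, and let $\bar x$ be the projection of $x$ onto a plane containing $z$ and $v$. If $s_v(x)\ne s_z(x)$, then
$$|\langle z,x\rangle|\le|\langle z-v,x\rangle|\le\theta\|\bar x\|_2 .$$
The event $s_v\ne s_z$ has probability $\theta/\pi$ and is independent of $\|\bar x\|_2$. Markov's inequality for $\|\bar x\|_2^2$ now gives
$$\mathbf E\big[|s_v-s_z|\,\mathbb 1\{|\langle z,x\rangle|>R\}\big]\le2\cdot\frac\theta\pi\cdot\frac{2\theta^2}{R^2}\le\frac{2\theta^3}{R^2}.$$
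Integrate this against $|\sigma|$. ∎

*Proof of Theorem 1.6.* Apply Proposition 4.1 to $\lambda$, with the largest $J$ such that $C_02^J\le k/2$. Then $1/k\le\rho_0\le C/k$. Put $\alpha=e^{-c_0k\Delta/5}$.

Fix a piece $\sigma=\phi_{j,z}\nu$. It satisfies $|\sigma|\le\phi_{j,z}\lambda\le\lambda$. Applying (8) to $\phi_{j,z}$ and to $p_u\phi_{j,z}$ gives
$$|\sigma(\mathbb S^{n-1})|\le C^k\delta,\qquad\Big|\int p_u\,d\sigma\Big|\le C^k\delta .$$
By Lemma 4.2, the symmetry of $\lambda$, and (4), every $u\in X$ satisfies
$$\Big|\int\Lambda(\theta(u,v))\,d\sigma(v)\Big|\le C\rho_0\alpha^5\int\Big(1+\frac{\bar\theta(u,v)}{\rho_0}\Big)^{-3}d\lambda(v)+C^k\delta\le C\rho_0\alpha^5M_0(u)+C^k\delta .$$
Recall that $\mathbf E[s_us_v]=\Lambda(\theta(u,v))$. Integrating over $u$ and using Property 5,
$$\|g_\sigma\|_2^2=\iint\Lambda(\theta(u,v))\,d\sigma(v)\,d\sigma(u)\le C\rho_0\alpha^54^{-j}M_j(z)^2+C^k\delta .$$
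Lemma 4.3 and Property 4 then give, for every $R>0$,
$$\|g_\sigma\|_1\le C\Big(2^{-j}\sqrt{R\rho_0\alpha^5}+\frac{2^{3j}\rho_0^3}{R^2}\Big)M_j(z)+C^k\sqrt\delta .$$
Choose $R=2^{8j/5}\rho_0/\alpha$. Both terms in the parentheses become $2^{-j/5}\rho_0\alpha^2$.

By Property 1, the pieces sum to $\nu$. By Property 3, there are at most $2\cdot4^J\le k^2$ pieces, and $\sum_zM_j(z)\le1$ at each scale. Therefore
$$\|g_\nu\|_1\le C\rho_0\alpha^2\sum_{j\ge0}2^{-j/5}+k^2C^k\sqrt\delta\le\frac Ck\,e^{-ck\Delta}+C^k\sqrt\delta .\qquad∎$$

### 4.3 Proof of Theorem 1.3

By (1) and Theorem 1.6, we can choose $k=\Theta(\kappa)$ and $\delta=e^{-\Theta(k)}$ so that, for $\Delta$-separated mixtures in any dimension,
$$\delta_k(\mu,\mu')\le\delta\quad\Longrightarrow\quad d_{\mathrm{TV}}(D_\mu,D_{\mu'})\le\epsilon/4 . \tag{9}$$
Put $\eta=\delta^2/(8k)$, and let $\mu$ be the unknown mixture.

**The SQ algorithm.** Each entry of $yH_j(x)$ has second moment at most $1$. Clipping it to $[-L,L]$ changes its mean by at most $1/L$. So one query of tolerance $L^{-2}$ estimates that mean within $2/L$.

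Take $L=n^{O(k)}$ large enough. By (2), $n^{O(k)}$ non-adaptive queries give tensors $\widehat T_j$ with
$$\|\widehat T_j-T_j(\mu)\|_F\le\eta\qquad\text{for all odd }j\le k. \tag{10}$$
Output any $\Delta$-separated mixture whose moments also satisfy (10). One exists, namely $\mu$. Since $2\eta\le\delta$, the output is correct by (9).

**Running time.** To avoid searching over mixtures, we find a subspace from the moment tensors and run polynomial regression inside it. This outline was used for ReLU networks in [DK24]. Here its correctness comes from (9).

Empirical means of $n^{O(k)}$ samples satisfy (10) with probability at least $9/10$. View each $\widehat T_j$ as an $n\times n^{j-1}$ matrix. Let $V$ be the span, over odd $j\le k$, of the left singular vectors with singular value greater than $\eta$. Since $\|\widehat T_j\|_F\le2$, we have $\dim V\le4k/\eta^2=2^{O(k)}$. Let $\Pi$ be the orthogonal projection onto $V$.

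The matrix $(I-\Pi)T_j(\mu)$ has operator norm at most $2\eta$. It has nuclear norm at most $1$, being an average of rank-one matrices of norm at most $1$. Its squared Frobenius norm is therefore at most $2\eta$. Summing over the $j$ modes of the symmetric tensor gives
$$\|T_j(\mu)-\Pi^{\otimes j}T_j(\mu)\|_F\le\sqrt{2k\eta}=\delta/2 .$$

Consider the two isometric embeddings of $\mathbb R^n$ into $V\oplus V^\perp\oplus V^\perp$ given by
$$v\mapsto(\Pi v,\,v-\Pi v,\,0),\qquad v\mapsto(\Pi v,\,0,\,v-\Pi v).$$
They send $\mu$ to $\Delta$-separated mixtures $\mu_1,\mu_2$. They agree on $V$, so $\delta_k(\mu_1,\mu_2)\le\delta$. Let $x_V$ be a standard Gaussian on $V$, and let $x',x''$ be standard Gaussians on $V^\perp$, all independent. By (9),
$$\mathbf E\,|g_\mu(x_V+x')-g_\mu(x_V+x'')|\le\epsilon/2 .$$
By Jensen's inequality, the function $\bar g=\mathbf E[g_\mu(x)\mid\Pi x]$ satisfies $\|g_\mu-\bar g\|_1\le\epsilon/2$.

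By (2), the degree-$j$ Hermite component of $\bar g$ has norm at most $|\hat s_j|$. Truncating at degree $d=O(\epsilon^{-4})$ thus costs at most $\epsilon/2$ in $L^2$. At most $(\dim V+1)^d=2^{O(\epsilon^{-5})}$ coefficients remain. Each is the correlation of $y$ with a unit-norm Hermite polynomial on $V$. With $2^{O(\epsilon^{-5})}$ fresh samples we estimate them to total $L^2$ error $\epsilon/2$, with probability at least $9/10$.

Clip the resulting polynomial to $[-1,1]$ to obtain a function $h$ with $\|h-g_\mu\|_1\le3\epsilon/2$. Output the distribution with Gaussian $x$ and $\mathbf E[y\mid x]=h(x)$. Its error is at most $3\epsilon/4$, and the total time is $n^{O(\kappa)}+2^{O(\epsilon^{-5})}$. ∎

## 5 Conclusion

For mixtures of linear classifiers with Gaussian covariates, the SQ exponent at accuracy $\epsilon$ and separation $\Delta$ is $\Theta(\log(1+\Delta/\epsilon)/\Delta)$. Separation begins to help only when it exceeds the accuracy. Below that point, the regular polygon is the hardest instance up to a constant in the exponent.

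We leave two questions open. The first is whether the additive term $2^{\mathrm{poly}(1/\epsilon)}$ can be removed from the running time. The second is the best constant in Corollary 1.7, and whether it is already attained in the plane.

## Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

**Smoothing.** Extend $\Lambda$ from $[0,\pi]$ to an even $2\pi$-periodic function. It is $1$-Lipschitz and satisfies $\Lambda(\theta+\pi)=-\Lambda(\theta)$. Let $N\ge1$ and $q\ge3$ be integers with $qN\le k/4$, to be chosen below. Define the Jackson kernel $W=F_N^q/\int_{-\pi}^\pi F_N^q$. By Fact 2.2,
$$0\le W(s)\le C^qN(1+N|s|)^{-2q}\qquad(|s|\le\pi).$$

The convolution $\Lambda*W$ is an even trigonometric polynomial of degree less than $qN$, and it is bounded by $1$. Hence $p(v)=(\Lambda*W)(\theta(u,v))$ is a polynomial in $\langle u,v\rangle$ of degree at most $k/4$, with $\|p\|_*\le C^k$.

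The error $E=\Lambda-\Lambda*W$ is $2$-Lipschitz, is bounded by $2$, and satisfies $E(\pi-\theta)=-E(\theta)$. Since $W$ is even,
$$E(\theta)=\frac12\int_{-\pi}^\pi\big(2\Lambda(\theta)-\Lambda(\theta+s)-\Lambda(\theta-s)\big)W(s)\,ds .$$
For $\theta\in[0,\pi]$, put $t=\min\{\theta,\pi-\theta\}$. The integrand vanishes for $|s|\le t$, because $\Lambda$ is linear on $[0,\pi]$. Therefore
$$|E(\theta)|\le\int_{t\le|s|\le\pi}|s|\,W(s)\,ds\le\frac{C^q}N(1+Nt)^{2-2q}. \tag{11}$$

Let $L\ge1$ be a universal constant, fixed at the end of the proof. If $k\Delta<24L$, take $q=3$, $N=\lfloor k/12\rfloor$ and $p_u=p$. Then (11) proves the lemma.

From now on assume $k\Delta\ge24L$. Take
$$N=\lceil L/\Delta\rceil,\qquad q=\lfloor k/(4N)\rfloor .$$
Since $N\le2L/\Delta$, we have $q\ge\max\{3,\,k\Delta/(16L)\}$.

**Correction near $u$.** Each of $X_1,X_2$ has at most one point at angle less than $\Delta/2$ from $u$. So $X$ has at most one such point $u'$ other than $u$. If there is none, set $u'=u$. Let $\theta'=\theta(u,u')$ and
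$$a=\frac{E(0)+E(\theta')}{\|u+u'\|_2^2}(u+u')+\frac{E(0)-E(\theta')}{\|u-u'\|_2^2}(u-u'),$$
omitting the second term if $u'=u$. Then $\langle a,u\rangle=E(0)$ and $\langle a,u'\rangle=E(\theta')$. Since $E$ is bounded and Lipschitz, $\|a\|_2\le C$.

Define
$$b(v)=F_N(2\theta(u,v))^q+F_N(2\theta(u',v))^q,\qquad p_u(v)=p(v)+\langle a,v\rangle\,\frac{b(v)}{b(u)} .$$
The polynomial $b$ is even, and $b(u)=b(u')\ge1$. We have $\deg p_u\le2qN\le k/2$ and $\|p_u\|_*\le C^k$. By construction, $\Lambda(\theta(u,v))-p_u(v)$ vanishes at $u$ and $u'$. It is odd in $v$, so it also vanishes at $-u$ and $-u'$.

**The remaining points.** Let $v\in X\setminus\{\pm u,\pm u'\}$ and $t=\bar\theta(u,v)$. Then $t\ge\Delta/2$.

We also have $\bar\theta(u',v)\ge\Delta/2$. This is clear if $u'=u$. Otherwise we may assume $u\in X_1$ and $u'\in X_2$. If $v\in X_2$, then $\bar\theta(u',v)\ge\Delta$. If $v\in X_1$, then $t\ge\Delta$ and the triangle inequality applies.

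It follows that $t\le\bar\theta(u',v)+\Delta/2\le2\bar\theta(u',v)$. Fact 2.2 and (11) now give
$$b(v)\le C^q(1+Nt)^{-2q},\qquad|\langle a,v\rangle|\le|E(0)|+Ct\le\frac{C^q}N(1+Nt).$$
Combining these with (11),
$$|\Lambda(\theta(u,v))-p_u(v)|\le\frac{C_2^q}N(1+Nt)^{2-2q},$$
where $C_2\ge1$ does not depend on $L$.

Choose $L=16C_2^3$. Since $Nt\ge L/2$ and $2q-5\ge q/3$, the right-hand side is at most
$$\frac{2^{-q}}N(1+Nt)^{-3}\le\frac{2^{-q}(k/N)^4}k\,(1+kt)^{-3}.$$
Finally, $k/N\le4(q+1)$ and $q\ge k\Delta/(16L)$. Hence $2^{-q}(k/N)^4\le Ce^{-c_0k\Delta}$ for a universal $c_0>0$. ∎

### A.2 Proof of Corollary 1.7

The function $h(v)=\mathbf E[f(x)s_v(x)]$ is continuous and odd on the sphere. Let $\Gamma$ be its uniform distance from the polynomials of degree at most $k$, and assume $\Gamma>0$.

We use the duality theorem for best uniform approximation from a finite-dimensional space, which follows from the Hahn–Banach and Carathéodory theorems. It provides finitely many points $v_i$ and coefficients $a_i$ such that
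$$\sum_i|a_i|=1,\qquad\sum_ia_ih(v_i)=\Gamma,\qquad\sum_ia_ip(v_i)=0\ \text{ whenever }\deg p\le k.$$
The mixture $\mu=\sum_i|a_i|\,\delta_{\operatorname{sign}(a_i)v_i}$ is an odd $k$-design, so $\delta_k(\mu,\check\mu)=0$. By Theorem 1.6 with $\Delta=0$,
$$\Gamma=\mathbf E[fg_\mu]\le\|g_\mu\|_1=d_{\mathrm{TV}}(D_\mu,D_{\check\mu})\le C/k .\qquad∎$$
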